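# Sharp Limits of Adaptive Social Learning for Rare Transition Markov Chains under Heavy-Tailed Evidence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Khammassi, Bordignon, Matta and Sayed proved that adaptive social learning (ASL) with adaptation parameter δ tracks a Markov chain with drift parameter ε whenever δ → 0 and ε/δ → 0. They assume bounded log-likelihood ratios. We determine how far this assumption can be relaxed, keeping the rest of their model and requiring only a common support. For any number of hypotheses, a consistent tuning exists if and only if the log-likelihood ratios have a finite logarithmic moment. For two hypotheses, we find the steady-state error of every agent up to constant factors, for all δ and all small ε. In that case we obtain a necessary and sufficient condition on the likelihoods for their theorem to hold, and we show that ASL attains the order of the centralized Bayes error if and only if all Kullback-Leibler divergences are finite. A single agent that compares a Cauchy law with a Gumbel law prevents every agent from tracking, whatever the value of δ.**

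***Index Terms*—Adaptive social learning, Markov chain, hidden Markov model, heavy tails, lower bounds.**

## I. Introduction and Background

Consider $K$ agents that track a state $\theta_i^\star$ in a set $\Theta$ of $H\ge2$ hypotheses. At time $i$, agent $k$ observes $x_{k,i}$, drawn from the likelihood $L_k(\cdot|\theta_i^\star)$. Under adaptive social learning (ASL) [2], beliefs evolve as

$$\psi_{k,i}(\theta)\propto L_k(x_{k,i}|\theta)\,\mu_{k,i-1}^{1-\delta}(\theta),\qquad \mu_{k,i}(\theta)\propto\prod_{\ell=1}^K\psi_{\ell,i}(\theta)^{a_{\ell k}},\tag{1}$$

where $\delta\in(0,1)$ and $A=[a_{\ell k}]$ is the combination matrix. As in [1], the state is an irreducible Markov chain that jumps from $\theta$ to $\theta'\ne\theta$ with probability $\varepsilon q_{\theta\theta'}$. We write $q_{\theta\theta}=\sum_{\theta'\neq\theta}q_{\theta\theta'}$ and take $\varepsilon q_{\theta\theta}\le1/2$. The stationary law $p_s$ does not depend on $\varepsilon$.

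Each agent selects a hypothesis of maximal belief, with ties broken arbitrarily. Let $p_{k,i}$ be its error probability, and set

$$P_k(\varepsilon,\delta)\triangleq\limsup_{i\to\infty}p_{k,i},\qquad P_k^\star(\varepsilon)\triangleq\inf_{0<\delta<1}P_k(\varepsilon,\delta),\qquad \Lambda\triangleq\log\frac1\varepsilon .$$

A tuning $\delta_\varepsilon$ is *consistent* if $P_k(\varepsilon,\delta_\varepsilon)\to0$ for all $k$ as $\varepsilon\to0$. The theorem of [1] states that, for bounded log-likelihood ratios, consistency follows from

$$\delta_\varepsilon\to0,\qquad \varepsilon/\delta_\varepsilon\to0.\tag{2}$$

The follow-up [3] shows that ASL can reach the order $\varepsilon\Lambda$ of the centralized Bayes filter [4]. For one agent and a symmetric binary Gaussian model, the leading constant is studied in [5]. Related filters for nearly deterministic chains appear in [6]. To our knowledge, this literature gives no necessary conditions on the likelihoods and does not treat infinite Kullback-Leibler (KL) divergences.

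Boundedness may look like a technical convenience, because a large log-likelihood ratio almost always favors the state that produced it. However, ASL needs about $\delta^{-1}\log Z$ steps to forget evidence of size $Z$, and the state may jump in the meantime. We quantify this effect and find three different thresholds.

- A consistent tuning exists exactly when a logarithmic moment is finite (Theorem 2, any $H$).
- Conditions (2) guarantee consistency, and the order $\varepsilon\Lambda$ is attainable, exactly when the tails satisfy a balance condition (Theorem 3: sufficient for any $H$, necessary for $H=2$).
- ASL has the order of the Bayes error exactly when all KL divergences are finite (Theorem 4, $H=2$).

The main tool is the error law in Theorem 1. Isolating a jump-free window follows [1], and Chernoff bounds for discounted sums follow [2]. The logarithmic moment is the classical criterion for convergence of discounted i.i.d. sums [7], [8]. The necessity part of Theorem 2 adapts that criterion to Markov-modulated data.

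## II. Assumptions

The first assumption replaces the boundedness condition of [1]. The others describe the model of [1]. All four are in force throughout.

**Assumption 1 (Common support)** *For each $k$, the laws $L_k(\cdot|\theta)$, $\theta\in\Theta$, are mutually absolutely continuous.* □

Without Assumption 1, a belief can become zero, and (1) never restores it.

**Assumption 2 (Statistical model)** *Given the state process, the observations are independent over time and across agents, and $x_{k,i}$ has law $L_k(\cdot|\theta_i^\star)$.* □

**Assumption 3 (Global identifiability)** *Let $D_k(\theta,\theta')\in[0,\infty]$ be the KL divergence between $L_k(\cdot|\theta)$ and $L_k(\cdot|\theta')$. Then $D(\theta,\theta')\triangleq\sum_kD_k(\theta,\theta')>0$ whenever $\theta\ne\theta'$.* □

**Assumption 4 (Network and initial beliefs)** *The matrix $A$ is left-stochastic and primitive, and all initial beliefs are positive.* □

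The letters $c,C$ denote positive constants that may change from line to line. They depend on the likelihoods, on $A$ and on $q$, but not on $\varepsilon$ or $\delta$. The symbol $\asymp$ means equality up to such constants.

## III. ASL and Heavy-Tailed Evidence

For one round of observations, define

$$z_k^{\theta\theta'}\triangleq\log\frac{L_k(x_k|\theta)}{L_k(x_k|\theta')},\qquad Z^{\theta\theta'}\triangleq\max_k|z_k^{\theta\theta'}|,\qquad Z\triangleq\max_{\theta,\theta'}Z^{\theta\theta'}.$$

We measure their tails by the functions

$$\varphi_{\theta\theta'}(s)\triangleq\mathbb E_\theta\log(1+sZ^{\theta\theta'}),\qquad \varphi_\theta(s)\triangleq\mathbb E_\theta\log(1+sZ),$$

and we set $\varphi_-\triangleq\min_{\theta\ne\theta'}\varphi_{\theta\theta'}$ and $\varphi_+\triangleq\max_\theta\varphi_\theta$. When $H=2$, we have $\varphi_{\theta\theta'}=\varphi_\theta$. The *logarithmic moment condition* is

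$$\mathbb E_\theta\log(1+Z)<\infty\quad\text{for all }\theta.\tag{3}$$

Under (3), each of these functions increases continuously and strictly from $0$ to $\infty$, and satisfies $\varphi(us)\ge u\varphi(s)$ for $u\in[0,1]$. Let $s_\delta$ solve $\varphi_-(s_\delta)=\delta$. Then $s_\delta\le C\delta$ for small $\delta$. With $\rho\triangleq1-\delta$, define

$$r(t)\triangleq\min\Big\{1,\frac{\varphi_+(s_\delta\rho^t)}{\delta}\Big\},\qquad R(\varepsilon,\delta)\triangleq\varepsilon\int_0^{1/\varepsilon}r(t)\,dt.\tag{4}$$

Informally, $1/s_\delta$ is the evidence stored under the least informative state, and $r(t)$ is the chance that evidence older than $t$ steps still exceeds that level.

### A. The steady state

Fix an agent $k$ and put $w_{\ell,n}=[A^{n+1}]_{\ell k}$. These weights sum to one over $\ell$ and converge geometrically as $n\to\infty$. By primitivity, there are $m\ge1$ and $w_*>0$ with $w_{\ell,n}\ge w_*$ for all $\ell$ and all $n\ge m$. Iterating (1) gives

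$$\log\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(\theta')}=\sum_{n=0}^{i-1}\rho^n\sum_\ell w_{\ell,n}z_{\ell,i-n}^{\theta\theta'}+O(\rho^i),\tag{5}$$

where the last term is deterministic.

Consider the stationary two-sided process, with the present at time $0$. For a set $I$ of nonnegative integer lags, let

$$S_I^{\theta\theta'}\triangleq\sum_{n\in I}\rho^n\sum_\ell w_{\ell,n}z_{\ell,-n}^{\theta\theta'},\qquad V_I\triangleq\sum_{n\in I}\rho^nZ_{-n}\ \ge\ |S_I^{\theta\theta'}|.$$

We omit $I$ when it contains all lags. We write $\bar{\mathbb P},\bar{\mathbb E}$ for conditioning on the whole state path.

Let $f(x)=x/(1+x)$, $G_\theta(s)=\mathbb E_\theta f(sZ)$ and $G_{\theta\theta'}(s)=\mathbb E_\theta f(sZ^{\theta\theta'})$. For matching subscripts, $G(s)=s\varphi'(s)\le\min\{1,\varphi(s)\}$, and $uG(s)\le G(us)\le G(s)$ for $u\in[0,1]$.

**Lemma 1 (Discounted sums)** *Assume (3), and let $s>0$.*

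*(a) For matching subscripts, $\varphi(s)-\varphi(\rho s)\ge\delta G(s)$. If $\delta\le1/2$, then also $\varphi(s)-\varphi(\rho s)\le2\delta G(s)$.*

*(b) Let $\Gamma=\sum_{n\in I}G_{\theta_{-n}^\star}(s\rho^n)$. Then $\bar{\mathbb P}[V_I\ge1/s]\le2\Gamma$. If every term of $\Gamma$ is at most $1/4$, then $\bar{\mathbb P}[V_I\le(4\Gamma+1)/s]\ge e^{-4\Gamma}/2$.*

*(c) If $0\le u\le u_\ell\le1/2$ for all $\ell$, then $\mathbb E_\theta\exp(-\sum_\ell u_\ell z_\ell^{\theta\theta'})\le\exp(-cG_{\theta\theta'}(u))$.*

*Proof:* (a) The difference equals $\int_\rho^1G(us)u^{-1}du$. The integrand lies between $G(s)$ and $G(s)/\rho$.

(b) The first claim follows from Markov's inequality for $f(sV_I)$ and the subadditivity of $f$. For the second, use $1-e^{-x}\le2f(x)$, and $1-y\ge e^{-2y}$ on $[0,1/2]$. These give

$$e^{-4\Gamma}\le\bar{\mathbb E}e^{-sV_I}\le\bar{\mathbb P}[sV_I\le4\Gamma+1]+e^{-4\Gamma-1}.$$

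(c) Let $z=z_\ell^{\theta\theta'}$ and $J(u)=1-\mathbb E_\theta e^{-uz}$. Suppose that $z$ is not almost surely zero. Then $J$ is concave, $J(0)=0$ and $J(1/2)>0$, so $u\le CJ(u)$ on $[0,1/2]$. Checking the two signs of $z$ separately shows that

$$f(u|z|)\le1-e^{-uz}+2ue^{-z}.$$

Since $\mathbb E_\theta e^{-z}=1$, we get $\mathbb E_\theta f(u|z|)\le J(u)+2u\le CJ(u)$. Hence $\mathbb E_\theta e^{-uz}\le\exp(-c\,\mathbb E_\theta f(u|z|))$, which also holds when $z=0$ almost surely. Multiplying over the agents proves the claim. ■

Summing (a) over the lags and applying (b) gives, for every state path,

$$\bar{\mathbb P}[V_{[t,\infty)}\ge1/s]\le2H\varphi_+(s\rho^t)/\delta.\tag{6}$$

If the state equals $\theta$ at all lags in $I$ and $s\le1/2$, then (c) gives

$$\bar{\mathbb E}\exp(-sS_I^{\theta\theta'})\le C\exp\Big(-c\sum_{n\in I}G_{\theta\theta'}(s\rho^n)\Big),\tag{7}$$

where $C$ absorbs the lags $n<m$.

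By (6), the distant lags in (5) are negligible uniformly in $i$. The state and the log-belief ratios therefore converge jointly in law to $\theta_0^\star$ and the sums $S^{\theta\theta'}$. Under (3), it follows that

$$\mathbb P\Big[\min_{\theta'\ne\theta_0^\star}S^{\theta_0^\star\theta'}<0\Big]\le P_k(\varepsilon,\delta)\le\mathbb P\Big[\min_{\theta'\ne\theta_0^\star}S^{\theta_0^\star\theta'}\le0\Big].\tag{8}$$

### B. The error law

**Theorem 1 (Error law)** *Assume (3). There is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, all $\delta\in(0,1)$ and every agent $k$,*

$$P_k(\varepsilon,\delta)\le C\big(R(\varepsilon,\delta)+e^{-c/\delta}\big).\tag{9}$$

*If $H=2$, then also*

$$P_k(\varepsilon,\delta)\ge c\big(R(\varepsilon,\delta)+e^{-C/\delta}\big).\tag{10}$$

*Proof of (9):* We may assume $\delta\le1/2$. Let $\tau$ solve $r(\tau)=1/2$. The *age* of the current state is the least $t\geq 1$ with $\theta_{-t}^\star\ne\theta_0^\star$.

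Condition on a path with current state $\theta$ and age $t\ge2\tau$. Fix $\theta'\ne\theta$ and take $s=\min\{1/2,\ s_\delta\rho^{-t/2}\}$. Then

$$\varphi_{\theta\theta'}(s\rho^t)\le\varphi_+(s\rho^t)\le\delta\,r(t/2)\le\delta/2.$$

Thus (6), (7) and Lemma 1(a) yield

$$\bar{\mathbb P}[S^{\theta\theta'}\le0]\le\bar{\mathbb P}[V_{[t,\infty)}\ge1/s]+\bar{\mathbb P}[S_{[0,t)}^{\theta\theta'}\le1/s]\le2Hr(t/2)+Ce^{-c\varphi_{\theta\theta'}(s)/\delta}.$$

If $s=1/2$, the last term is at most $Ce^{-c/\delta}$. Otherwise, consider $h(u)=\varphi_{\theta\theta'}(s_\delta\rho^{-u})/\delta$. This function is convex, because $y\mapsto\log(1+Ze^y)$ is. Since $h(0)\ge1$ and $h(-\tau)\le1/2$, we have $\varphi_{\theta\theta'}(s)/\delta=h(t/2)\ge t/(4\tau)$.

The conditional error at age $t$ is therefore at most

$$C\big(r(t/2)+e^{-ct/\tau}+e^{-c/\delta}\big).$$

The same bound holds for $t<2\tau$, where $r(t/2)\ge1/2$. The age equals $t$ with probability at most $C\varepsilon e^{-c\varepsilon t}$. Since $r$ is nonincreasing,

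$$\sum_{t\ge1}\varepsilon e^{-c\varepsilon t}r(t/2)\le CR,\qquad\sum_{t\ge1}\varepsilon e^{-c\varepsilon t-ct/\tau}\le C\min\{1,\varepsilon\tau\}\le CR.$$

Together with (8), this proves (9).

*Proof of (10):* Let $\Theta=\{1,2\}$. We bound the left side of (8) in three steps.

*Step 1: $P_k\ge e^{-C/\delta}$.* Condition on any path, with current state $\theta$ and other state $\theta'$. Fix $s_0>0$ with $\varphi_+(s_0)\le1/4$. Apply Lemma 1(a) and (b) with $s=s_0\rho^{-N}$. For every $N$, and with $C_1=3/s_0$,

$$\bar{\mathbb P}[V_{[N,\infty)}\le C_1\rho^N/\delta]\ge e^{-2/\delta}/2.$$

Call a round misleading if $z_\ell^{\theta\theta'}\le0$ for all $\ell$ and $z_\ell^{\theta\theta'}\le-b$ for some $\ell$. By Assumptions 1–3, for a small fixed $b>0$ this has positive probability under both states. If the last $N$ rounds are misleading and the event above holds, then

$$\delta S^{\theta\theta'}\le-w_*b(\rho^m-\rho^N)+C_1\rho^N.$$

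The right side is negative for $N=m+\lceil C/\delta\rceil$ with $C$ large. The two events are conditionally independent, so $P_k\ge c^Ne^{-2/\delta}/2\ge e^{-C/\delta}$.

Since $R\le1$, Step 1 proves (10) when $\delta$ is bounded away from zero. From now on, $\delta$ is small.

*Step 2: $P_k\ge c\min\{1,\varepsilon/\delta\}$.* We may assume $P_k\le\min_\theta p_s(\theta)/4$. Put $N=\lfloor1/\max\{\varepsilon,\delta\}\rfloor$, so that $\rho^N\ge1/4$. Let $M$ be a large constant, fixed below. For large $N$, choose $s$ with $\max\{G_1(s),G_2(s)\}=M/N$, and label the states so that $G_1(s)=M/N$. Note that $s\to0$ as $N\to\infty$.

Let $S'$ be the statistic $S^{12}$ computed at time $-N$. Geometric convergence of the weights gives, for a fixed $\gamma\in(0,1)$,

$$|S_{[N,\infty)}^{12}-\rho^NS'|\le C\sum_{j\ge0}\gamma^jZ_{-N-j}.$$

Apply (6) with $\gamma$ in place of $\rho$. For large $N$, the right side is at least $1/s$ with probability at most $p_s(1)/4$. By (8) and stationarity, $\mathbb P[\theta_{-N}^\star=1,\ S'\ge0]\ge3p_s(1)/4$. Hence the event

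$$E=\{\theta_{-N}^\star=1,\ S_{[N,\infty)}^{12}>-1/s\},$$

which is determined at time $-N$, has probability at least $p_s(1)/2$.

For $1\le t\le N/(8M)$, let $E_t$ be the event that the state is $1$ at lags $t,\dots,N$ and $2$ at lags $0,\dots,t-1$. These events are disjoint, and $\mathbb P[E_t|E]\ge c\varepsilon$ because $\varepsilon N\le1$. Given $E\cap E_t$, two bounds hold.

- By Lemma 1(b), $V_{[0,t)}\ge1/s$ with probability at most $2tG_2(s)\le1/4$.
- We have $\sum_{t\le n<N}G_1(s\rho^n)\ge M/8$. By (7), $S_{[t,N)}^{12}\le2/s$ with probability at most $Ce^{-cM}$. Fix $M$ so that this is at most $1/4$.

With conditional probability at least $1/2$, we thus have $S^{12}>0$ while the state is $2$. Summing over $t$ gives $P_k\ge c\varepsilon N$, as required.

*Step 3: $P_k\ge cR$.* Let $s_\theta$ solve $\varphi_\theta(s_\theta)=\delta$, so that $s_\delta=\max\{s_1,s_2\}\le C\delta$. Fix either ordering $(\theta,\theta')$ of the states. Condition on current state $\theta'$ and age $t$, where $m\le t\le1/\varepsilon$. This event has probability at least $c\varepsilon$.

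Let $I$ be the set of all lags at which the state is $\theta$, and write $z^\pm$ for the positive and negative parts of $z^{\theta\theta'}$. Then

$$S^{\theta\theta'}\ge w_*\rho^tW-Y-V_{I^c},\qquad W\triangleq\sum_{n\in I}\rho^{n-t}\sum_\ell z_{\ell,-n}^+,\qquad Y\triangleq\sum_{n\in I}\rho^n\sum_\ell z_{\ell,-n}^-.$$

By the Markov property, the conditional law of $W$ does not depend on $t$. Below, $W$ always has this law.

Condition further on the path and on all the positive parts that appear in $W$. Since $\mathbb E_\theta z_\ell^-\le\mathbb E_\theta e^{-z_\ell}=1$, each negative part has conditional mean at most $1/\mathbb P_\theta[z_\ell\le0]\le C$. Thus $Y$ has conditional mean at most $C/\delta\le C/s_{\theta'}$. Independently of $Y$, Lemma 1(a) and (b) give $V_{I^c}\le5/s_{\theta'}$ with probability at least $e^{-4}/2$. Therefore, for some constant $C_2$,

$$P_k\ge c\varepsilon\sum_{m\le t\le1/\varepsilon}\mathbb P[s_{\theta'}\rho^tW>C_2].\tag{11}$$

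Next we estimate $W$. For $0<u\le1/2$, put

$$\Gamma_0=\sum_{j\ge0}G_\theta(u\rho^j)\ge\frac{\varphi_\theta(u)}{2\delta},\qquad\Gamma=\sum_{j:\,t+j\in I}G_\theta(u\rho^j).$$

Lemma 1(c) gives $\bar{\mathbb E}e^{-uW}\le e^{-c\Gamma}$. The two-state chain is reversible and has a nonnegative second eigenvalue. Hence $t+j\in I$ with conditional probability at least $p_s(\theta)$, and $\mathbb E\Gamma\ge p_s(\theta)\Gamma_0$. By concavity, $1-e^{-c\Gamma}\ge(\Gamma/\Gamma_0)(1-e^{-c\Gamma_0})$. It follows that

$$\mathbb E\min\{1,uW\}\ge1-\mathbb Ee^{-uW}\ge c\min\{1,\varphi_\theta(u)/\delta\}.\tag{12}$$

For every value of $W$, the terms $s_{\theta'}\rho^tW$ that do not exceed $C_2$ sum to at most $C_2/\delta$. Combining (11) and (12), and bounding the first $m$ lags trivially, we obtain

$$\varepsilon\int_0^{1/\varepsilon}r_\theta(t)\,dt\le C\Big(P_k+\frac\varepsilon\delta\Big),\qquad r_\theta(t)\triangleq\min\Big\{1,\frac{\varphi_\theta(s_{\theta'}\rho^t)}\delta\Big\}.$$

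The left side is also at most $1$, so Step 2 bounds it by $CP_k$.

Finally, label the states so that $s_\delta=s_2$, and write $s_1=s_2\rho^{t_1}$ with $t_1\ge0$. For $t\le t_1$ we have $r(t)=r_1(t)=1$. For $t>t_1$ we have $r(t)=\max\{r_1(t),r_2(t-t_1)\}$. Hence $R\le CP_k$. ■

For two hypotheses and under (3), a tuning is therefore consistent if and only if $\delta_\varepsilon\to0$ and $R(\varepsilon,\delta_\varepsilon)\to0$. In [1], the second condition in (2) is read as a comparison of the adaptation time $1/\delta$ with the drift time $1/\varepsilon$. Theorem 1 shows that, for unbounded ratios, the correct adaptation time is $\int_0^{1/\varepsilon}r(t)\,dt$.

### C. Three thresholds

**Theorem 2 (Existence of a consistent tuning)** *For any $H$, a consistent tuning exists if and only if (3) holds. If (3) fails, then for every $\varepsilon$, $\delta$ and $k$,*

$$\liminf_{i\to\infty}p_{k,i}\ge\min_\theta p_s(\theta).\tag{13}$$

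*Proof:* Under (3), $r(t)\to0$ for each fixed $\delta$, so $R(\varepsilon,\delta)\to0$ as $\varepsilon\to0$. By (9), a tuning that tends to zero slowly enough is consistent.

If (3) fails, there are $\ell,\theta,\theta',\theta''$ such that $z=z_\ell^{\theta\theta'}$ satisfies $\mathbb E_{\theta''}\log(1+|z|)=\infty$. Fix $T$, and let $O_i$ be the right side of (5) without the lags $n<T$. We first show that $|O_i|\to\infty$ in probability.

Fix $M>0$ and put $Q(X)=\sup_x\mathbb P[|X-x|\le M]$. The Kolmogorov–Rogozin inequality [9] states that independent variables satisfy

$$Q\Big(\sum_nX_n\Big)\le C_0\Big(\sum_n\big(1-Q(X_n)\big)\Big)^{-1/2},$$

where $C_0$ is an absolute constant. We apply it given the state path.

Choose $n_0\ge\max\{m,T\}$ with $\mathbb P_{\theta''}[\rho^{n_0}|z|\le M]\ge1/2$. Let $n\ge n_0$ be a lag at which the state is $\theta''$, and let $X_n=\rho^nw_{\ell,n}z_{\ell,i-n}^{\theta\theta'}$. An interval of length $2M$ either misses $[-M,M]$ or lies within $[-3M,3M]$. Therefore

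$$1-Q(X_n)\ge\beta_n\triangleq\mathbb P_{\theta''}[w_*\rho^n|z|>3M].$$

The infinite logarithmic moment gives $\sum_n\beta_n=\infty$.

Under the stationary law, the sum $\sum_{n=n_0}^{n_1}\beta_n\mathbf 1\{\theta_{i-n}^\star=\theta''\}$ has mean $p_s(\theta'')\sum_{n=n_0}^{n_1}\beta_n$. The covariances of the chain are summable, so its variance is at most an $\varepsilon$-dependent multiple of its mean. Let $i\to\infty$ and then $n_1\to\infty$. Chebyshev's inequality and the bound on $Q$ give $\mathbb P[|O_i|\le M]\to0$.

The $T$ omitted lags are bounded in probability. Hence (5) has the sign of $O_i$ with probability tending to one, and that sign is determined at time $i-T$. A positive sign causes an error if $\theta_i^\star=\theta'$, and a negative sign causes one if $\theta_i^\star=\theta$. Thus $\liminf_ip_{k,i}$ is at least the smallest $T$-step transition probability. Letting $T\to\infty$ proves (13). ■

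We next identify the exact replacement for the boundedness assumption of [1]. Call the likelihoods *balanced* if (3) holds and

$$\limsup_{s\to0}\frac{\varphi_+(vs)}{\varphi_-(s)}<1\quad\text{for some }v\in(0,1).\tag{14}$$

**Theorem 3 (Range of validity of conditions (2))** *For any $H$, finite KL divergences imply balance, and balance implies*

$$P_k(\varepsilon,\delta)\le C\big(\varepsilon/\delta+e^{-c/\delta}\big)\quad\text{for }\varepsilon\le\varepsilon_0.\tag{15}$$

*For $H=2$ and any agent $k$, the following are equivalent:*

*(i) the likelihoods are balanced;*

*(ii) every tuning that satisfies (2) is consistent;*

*(iii) $P_k^\star(\varepsilon)=O(\varepsilon\Lambda)$.*

*Proof:* We have $\mathbb E_\theta|z_\ell^{\theta\theta'}|\le D_\ell(\theta,\theta')+2$ and $|z_\ell^{\theta'\theta''}|\le|z_\ell^{\theta\theta'}|+|z_\ell^{\theta\theta''}|$. Finite divergences thus give $\varphi_+(s)\le Cs$. Since $\varphi_-(s)\ge s\varphi_-(1)$ for $s\le1$, condition (14) follows.

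Under balance, there is $\kappa<1$ with $\varphi_+(vs)\le\kappa\varphi_-(s)$ for small $s$. Since $\varphi_-\le\varphi_+$, iteration gives $\varphi_+(v^js)\le\kappa^j\varphi_-(s)$. Hence $r(t)\le Ce^{-c\delta t}$ for small $\delta$, and (9) gives (15). For other $\delta$, (15) is trivial. This proves (i)⇒(ii), and the choice $\delta=c/\Lambda$ proves (i)⇒(iii).

By Theorem 2, each of (ii) and (iii) implies (3). It remains to derive (14) from each.

Suppose that (14) fails. Then there are $\delta_j\downarrow0$ with $\varphi_+(e^{-2j}s_{\delta_j})\ge\delta_j/2$. Put $\varepsilon_j=\delta_j/j$. Since $\rho^t\ge e^{-2\delta t}$ for $\delta\le1/2$, we get $R(\varepsilon_j,\delta_j)\ge1/2$. Use $\delta_j$ at $\varepsilon_j$, and $\sqrt\varepsilon$ elsewhere. This tuning satisfies (2), and by (10) it is not consistent. Thus (ii)⇒(i).

Now assume (iii), and choose $\delta_\varepsilon$ with $P_k(\varepsilon,\delta_\varepsilon)\le C\varepsilon\Lambda$. Steps 1 and 2 of the proof of (10) force $c_3/\Lambda\le\delta_\varepsilon\le C_3/\Lambda$ for small $\varepsilon$. At this tuning, (10) gives $\int_0^{1/\varepsilon}r\le C_4/\delta_\varepsilon$. Put $M=2C_3C_4/c_3$. By monotonicity, $r(M/\delta_\varepsilon)\le c_3/(2C_3)$ for small $\varepsilon$.

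Given a small $s$, choose $\varepsilon$ with $c_3/\Lambda=\varphi_-(s)$. Then $s\le s_{\delta_\varepsilon}$, and

$$\varphi_+(e^{-2M}s)\le\delta_\varepsilon\,r(M/\delta_\varepsilon)\le\varphi_-(s)/2.$$

This proves (14). ■

Let $P_{\rm B}(\varepsilon)$ be the steady-state error of the Bayes filter that receives the observations of all agents. Heavy tails can only be used to its advantage, so the comparison with ASL has a threshold of its own.

**Theorem 4 (Comparison with the Bayes filter)** *Let $H=2$. For every model and every agent, $P_k^\star(\varepsilon)\ge c\varepsilon\Lambda$ for small $\varepsilon$. Moreover, $P_k^\star=O(P_{\rm B})$ if and only if $D(1,2)$ and $D(2,1)$ are both finite.*

*Proof:* If (3) fails, the first claim follows from (13). Otherwise it follows from Steps 1 and 2 of the proof of (10), since either $e^{-C/\delta}\ge\sqrt\varepsilon$ or $\delta\le2C/\Lambda$.

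We use the following case of [4, Theorem 1]. For two distinct observation laws with a common finite support,

$$P_{\rm B}(\varepsilon)=(1+o(1))\,\varepsilon\Lambda\sum_{\theta\ne\theta'}\frac{p_s(\theta)q_{\theta\theta'}}{D(\theta',\theta)}.$$

Quantizing the observations cannot reduce the Bayes error, and a KL divergence is the supremum of its values over finite partitions [10]. Consequently $P_{\rm B}=O(\varepsilon\Lambda)$ always. If both divergences are infinite, a common refinement of two partitions makes both quantized divergences arbitrarily large, so $P_{\rm B}=o(\varepsilon\Lambda)$. In that case $P_k^\star/P_{\rm B}\to\infty$.

If exactly one divergence is infinite, then $\varphi_-(s)\le Cs$, while $\varphi_+(s)/s\to\infty$ as $s\to0$. Balance fails. By Theorem 3, $P_k^\star$ is not $O(\varepsilon\Lambda)$, and so it is not $O(P_{\rm B})$.

If both divergences are finite, Theorem 3 gives $P_k^\star=O(\varepsilon\Lambda)$. It remains to show that $P_{\rm B}\ge c\varepsilon\Lambda$. We include the standard change-of-measure argument, because [4] assumes higher moments.

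We may assume $P_{\rm B}\le\sqrt\varepsilon$. For large $i$ and $1\le t\le1/\varepsilon$, let $Q_\theta$ be the law of the data up to time $i$, given that $\theta_{i-t}^\star=1$ and that the next $t$ states equal $\theta$. Let $F$ be the event that the filter selects $2$. The event defining $Q_1$ has probability at least $c$, so $Q_1(F)\le C\sqrt\varepsilon$. The data-processing inequality gives

$$Q_2(F)\log\frac1{Q_1(F)}\le tD(2,1)+\log2.$$

Hence $Q_2(F)\le1/2$ for $t\le c\Lambda$. The events defining $Q_2$ are disjoint for different $t$, and each has probability at least $c\varepsilon$. Summing over $t$ completes the proof. ■

## IV. Illustrative Examples

Let $H=2$ and take any network satisfying Assumption 4. Under state $1$, agent $1$ observes a Student variable with $\nu>0$ degrees of freedom, so that $\nu=1$ is the Cauchy law. Under state $2$, it observes either a standard Gaussian variable or a Gumbel variable with density $\exp(-x-e^{-x})$. All other agents have bounded log-likelihood ratios.

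In both cases $\mathbb E_2Z<\infty$. Whenever (3) holds, we therefore have, for small $\delta$,

$$s_\delta\asymp\delta,\qquad r(t)\asymp\min\Big\{1,\frac{\varphi_1(\delta\rho^t)}\delta\Big\},\qquad\varphi_1(s)=\int_0^\infty\frac{s\,\mathbb P_1[Z>u]}{1+su}\,du.$$

*Student against Gaussian.* Here $z_1^{12}=x^2/2+O(\log(2+|x|))$, so $\mathbb P_1[Z>u]\asymp u^{-\nu/2}$ for large $u$. As $s\to0$, the function $\varphi_1(s)$ has order $s$, $s\log(1/s)$ or $s^{\nu/2}$, according as $\nu>2$, $\nu=2$ or $\nu<2$. Integration gives $R\asymp\min\{1,\varepsilon T_\delta\}$, with $T_\delta$ as in Table I.

*Student against Gumbel.* Here $z_1^{12}=x+e^{-x}+O(\log(2+|x|))$, so $\mathbb P_1[Z>u]\asymp(\log u)^{-\nu}$. Condition (3) fails for $\nu\le1$. For $\nu>1$ we have $\varphi_1(s)\asymp(\log(1/s))^{1-\nu}$, and hence

$$r(t)\asymp\min\{1,(t/T_\delta)^{1-\nu}\},\qquad T_\delta=\delta^{-\nu/(\nu-1)}.$$

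Put $y=\varepsilon T_\delta$. For $y\le1/2$, the quantity $R$ has order $y$, $y\log(1/y)$ or $y^{\nu-1}$, according as $\nu>2$, $\nu=2$ or $\nu<2$. For $y>1/2$ it has order one.

In each case where (3) holds, a tuning is consistent exactly when $\delta\to0$ and $\varepsilon T_\delta\to0$. An error that is polynomially small in $\varepsilon$ requires $\delta\le C/\Lambda$, by (10). The choice $\delta=c/\Lambda$ makes the exponential term in (9) at most $\varepsilon$. These two facts give the last column of Table I.

TABLE I: Adaptation scale and best ASL error of every agent, with $\Lambda=\log(1/\varepsilon)$.

| State 2 | Student parameter | $T_\delta$ | Order of $P_k^\star(\varepsilon)$ |
|---|---|---|---|
| Gaussian | $\nu>2$ | $\delta^{-1}$ | $\varepsilon\Lambda$ |
| Gaussian | $\nu=2$ | $\delta^{-1}\log\log(1/\delta)$ | $\varepsilon\Lambda\log\log\Lambda$ |
| Gaussian | $\nu<2$ | $\delta^{-1}\log(1/\delta)$ | $\varepsilon\Lambda\log\Lambda$ |
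| Gumbel | $\nu>2$ | $\delta^{-\nu/(\nu-1)}$ | $\varepsilon\Lambda^{\nu/(\nu-1)}$ |
| Gumbel | $\nu=2$ | $\delta^{-2}$ | $\varepsilon\Lambda^3$ |
| Gumbel | $1<\nu<2$ | $\delta^{-\nu/(\nu-1)}$ | $\varepsilon^{\nu-1}\Lambda^\nu$ |
| Gumbel | $\nu\le1$ | no consistent tuning | $1$ |

The Gumbel family separates the three tunings simulated in [1]. The choices $\delta_\varepsilon=\varepsilon^{2/3}$, $\varepsilon^{1/2}$ and $1/\Lambda$ are consistent exactly when $\nu>3$, $\nu>2$ and $\nu>1$, respectively.

The likelihoods are correctly specified in every row, and the Bayes error is always $O(\varepsilon\Lambda)$. If agent $1$ keeps only the sign of its Student or Gumbel observation, Theorem 3 restores the order $\varepsilon\Lambda$. Discarding data can thus turn a network that cannot track into one that can.

Finally, take two agents that compare Cauchy with Gaussian laws, with the roles of the states exchanged between them. Then $\varphi_1(s)=\varphi_2(s)\asymp\sqrt s$, so the model is balanced although both divergences are infinite. Conditions (2) suffice and $P_k^\star\asymp\varepsilon\Lambda$, yet $P_k^\star/P_{\rm B}\to\infty$. Together with Table I, this shows that the three thresholds are distinct.

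## V. Concluding Remarks

For any number of hypotheses, the boundedness assumption in the theorem of [1] can be weakened to the balance condition (14). For two hypotheses it can be weakened no further. Beyond balance, ASL remains consistent under a suitable tuning up to the logarithmic moment threshold, past which every tuning fails.

The constants in our bounds depend on the network and the likelihoods. For $H>2$, we have proved Theorem 2 and the upper bounds (9) and (15), but we do not claim that (9) is tight. Evidence gathered under a third state can cancel, and a matching law would have to account for this.
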